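# Overall-Convex Regression with Exact Outlier Rejection: Construction and Sharp Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redescending losses ignore gross outliers but make regression nonconvex. The stable outlier-robust regression of Yukawa, Kaneko, Suzuki, and Yamada restores convexity with a Tikhonov term, which makes it fail for large signals even on clean data. We show that no regularizer is needed, and we determine how many outliers overall convexity can afford. For every input matrix on which least absolute deviation (LAD) corrects $k$ errors, we give an explicit symmetric function of the residuals whose regression cost is convex for all data. The resulting estimator is stable under noise and gives gross outliers exactly zero influence. The loss does not involve the matrix, and the constants depend only on the LAD margin. A variant, also overall convex, returns the least squares estimate computed from the inliers alone when the outliers are well separated. Conversely, if LAD fails with a fixed margin, every overall-convex method with a symmetric loss and an even regularizer can amplify bounded noise by a factor of order $m^{1/4}$, where $m$ is the sample size. For Gaussian inputs, the sharp threshold is an outlier fraction of about $0.239$.

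## I. Introduction

The aim of this article is to find how many outliers a regression method can ignore completely while its cost stays convex. There are two parts. The first presents a closed-form loss that does this for a moderate outlier fraction, with small constants. The second presents a general construction that reaches the breakdown point of LAD, and shows that this point cannot be passed.

### A. Background

We consider the model
$$y=Ax_\star+e+o. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ has full column rank, $e$ is noise, and the outlier vector $o$ is supported on a set $S$ with $|S|\le k$. Both $S$ and $o$ may be chosen adversarially.

Convex losses such as LAD and Huber's loss [2] bound the influence of an outlier but do not remove it. LAD corrects all $k$-sparse errors exactly when a null space property holds [7]; see [8] for its breakdown point. For Gaussian inputs, its threshold is an outlier fraction of about $0.239$ [9], [10].

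Redescending losses [3], [4], and the S- and MM-estimators built on them [5], [6], give gross outliers no influence. Their costs are nonconvex in general. Existing guarantees rely on local convexity together with a good initial point [11], or on independent symmetric errors [12]. A regularized convex relaxation of bounded losses is studied in [13].

Convexity-preserving models [14], [15] let one term of a cost absorb the concavity of another. Yukawa, Kaneko, Suzuki, and Yamada [1] asked whether this principle can overcome the tradeoff between robustness and tractability. Their stable outlier-robust regression (SORR), extended in [16], is the closest earlier work. It uses the minimax concave (MC) function as a loss and absorbs its concavity with Tikhonov terms. As Section II-A explains, its error is unbounded even in the absence of noise and outliers.

### B. Contributions — Part I

*(Q1) Can a redescending method be overall convex without any regularizer?*

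- An S-type loss based on Andrews' sine function gives a convex cost for all $y$ under an $\ell_2$ condition on $A$ (Proposition 1). The curvature of the small residuals takes over the role of the Tikhonov term.
- This loss can be glued to the loss of SORR. The resulting convex cost has the oracle least squares estimate as its unique minimizer when the outliers are well separated (Lemma 2).

### C. Contributions — Part II

*(Q2) Up to how many outliers is this possible?*

- Convexity, stability, and exact rejection are achieved together whenever LAD corrects $k$ errors, and gluing again gives the oracle property (Theorem 1). This is the main result.
- If LAD fails with a margin, no overall-convex method with a symmetric loss and an even regularizer is uniformly stable (Theorem 2). The loss may be nonseparable and nonconvex.
- For Gaussian inputs, the two statements meet at $0.239$ (Corollary 1).

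The constant $0.239$ is due to [9]. Multistage algorithms can already reach redescending estimates [6], [11]. To our knowledge, obtaining such an estimate from one globally convex residual cost, with no regularizer, is new.

### D. Notation and mathematical tools

Let $1\le k<m/2$ and $\epsilon:=k/m$. Scalar functions act on vectors entrywise. For $u\in\mathbb R^m$ and an index set $U$, the vector $u_U$ equals $u$ on $U$ and zero elsewhere. We write
$$\langle u\rangle:=\frac1m\sum_i u_i,\qquad \langle u\rangle_U:=\langle u_U\rangle,\qquad \|u\|:=\langle u^2\rangle^{1/2},\qquad E_k(u):=\min_{|U|\le k}\langle|u|\rangle_{U^c}.$$
Thus $\|\cdot\|$ is the root mean square. The *LAD margin* is
$$\Delta_k(A):=\min\big\{\langle|h|\rangle_{U^c}-\langle|h|\rangle_U:\ h\in\operatorname{range}A,\ \|h\|=1,\ |U|\le k\big\}.$$
The null space property mentioned above is the condition $\Delta_k(A)>0$.

A function $L:\mathbb R^m\to\mathbb R$ is *symmetric* if it is invariant under permutations and sign changes of the entries. It is *$A$-convex* if it is continuous and $x\mapsto L(y-Ax)$ is convex for every $y$.

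We say that $L$ has the *lower expansion* $(a,c)$ at $r$ along $h$ if
$$L(r+\tau h)\ge L(r)+a\tau+c\tau^2/2+o(\tau^2)\qquad(\tau\to0).$$
We call $c$ the curvature. If $L\ge L_0$ with equality at $r$, then $L$ inherits the lower expansions of $L_0$ at $r$.

**Lemma 1.** A continuous $L$ is $A$-convex if it has a lower expansion with nonnegative curvature at every $r$ along every $h\in\operatorname{range}A$ with $\|h\|=1$.

*Proof.* Suppose that $f(\tau):=L(r+\tau h)$ is not convex. Then $f+\beta\tau^2$ is not convex for some $\beta>0$. After a suitable chord is subtracted, it has an interior local maximum. At that point it has a lower expansion with curvature at least $2\beta$, which is impossible. ∎

## II. A Convex S-Estimator

### A. The tradeoff revisited

For $s>0$, the MC function is $\phi_s(u):=|u|-u^2/(2s)$ for $|u|\le s$ and $\phi_s(u):=s/2$ otherwise. Put $\phi_0:=0$. Minimizing the SORR cost over its noise variable leaves a Tikhonov term in $x$ and a multiple of $\langle\rho_\gamma((y-Ax)/\lambda)\rangle$, for some $\lambda>0$ and $\gamma>1$. Here
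$$\rho_\gamma(u):=\begin{cases}u^2/2,&|u|\le1,\\[2pt] \dfrac\gamma2-\dfrac{(\gamma-|u|)_+^2}{2(\gamma-1)},&|u|\ge1,\end{cases}$$
is a redescending loss of Hampel's type [3].

If all $|y_i|>\gamma\lambda$, then $x=0$ is a strict local minimizer of the SORR cost. By overall convexity it is the only minimizer. Hence SORR returns zero on clean data whose entries are all large.

A loss that is convex on all of $\mathbb R^m$ cannot help, even if it is nonseparable: such a function is constant as soon as it is bounded above on the coordinate axes. However, convexity is needed only along $\operatorname{range}A$, and we exploit this freedom.

### B. The sine loss

Let $\rho(u):=\sin^2(u/2)$ for $|u|\le\pi$ and $\rho(u):=1$ otherwise [4]. As in S-estimation [5], we let the residual select its own scale:
$$Q_{\sin}(r):=\sup_{t>0}\ t^4\big(\epsilon^{-1}\langle\rho(r/t)\rangle-2\big).$$

**Proposition 1 (Convexity and stability of the sine loss).** Assume that
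$$\|h_U\|\le\|h_{U^c}\|\quad\text{for all }h\in\operatorname{range}A,\ |U|\le4k. \tag{2}$$
Then $Q_{\sin}$ is $A$-convex. Under (1), the cost $Q_{\sin}(y-Ax)$ has a minimizer, and every minimizer $\hat x$ satisfies
$$\|A(\hat x-x_\star)\|\le\sqrt2\,\big(1+\pi/\sqrt{8\epsilon}\big)\|e\|.$$

*Proof.* On bounded sets of $r$, the expression under the supremum is negative for large $t$ and tends to zero uniformly as $t\to0$. So $Q_{\sin}$ is continuous and nonnegative, and the supremum is attained where it is positive. At a zero of $Q_{\sin}$, the pair $(0,0)$ is a lower expansion.

Otherwise, let $t$ be a maximizer and put $u:=r/t$. Stationarity in $t$ gives
$$4(\langle\rho(u)\rangle-2\epsilon)=\langle u\rho'(u)\rangle\le2\langle\rho(u)\rangle,$$
where we used $v\le\tan v$ on $[0,\pi/2)$. Hence $\sum_i\rho(u_i)\le4k$. Since $0\le\rho\le1$, condition (2) yields $\langle\rho(u)h^2\rangle\le\|h\|^2/2$.

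At $u_i$, the function $\rho$ has a lower expansion with curvature $1/2-\rho(u_i)$. With $t$ frozen, the expression under the supremum therefore has curvature $t^2\epsilon^{-1}\langle(1/2-\rho(u))h^2\rangle\ge0$. Lemma 1 proves convexity.

Let $v(r)$ be the $3k$-th largest of the $|r_i|$. Choosing $t=v(r)/\pi$ for the lower bound, and using $\rho(u)\le\min\{1,u^2/4\}$ for the upper bound, we get
$$v(r)/\pi\le Q_{\sin}(r)^{1/4}\le\|r_{S^c}\|/\sqrt{8\epsilon}. \tag{3}$$
Put $r:=y-Ax$ and $h:=A(x_\star-x)$. Let $U$ be the union of $S$ and the indices of the $3k$ largest $|r_i|$. Off $U$ we have $|h_i|\le v(r)+|e_i|$. By (2),
$$\|h\|\le\sqrt2\,\big(\pi Q_{\sin}(r)^{1/4}+\|e\|\big).$$
Thus the cost is coercive. Comparing $\hat x$ with $x_\star$ and using (3) completes the proof. ∎

The upper bound in (3) does not involve the outliers at all.

### C. Gluing to the loss of SORR

Let $x^\circ$ be the *oracle estimate*, that is, the least squares fit to the observations outside $S$. Put $r^\circ:=y-Ax^\circ$, so that $\|r^\circ_{S^c}\|\le\|e\|$. We call the outliers *separated* if
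$$|r_i^\circ|<\lambda\ \ (i\notin S),\qquad |r^\circ_i|>\gamma\lambda\ \ (i\in S). \tag{4}$$

**Lemma 2 (Gluing).** Let $Q$ be $A$-convex, $\gamma>1$, and $K\ge k$. Assume that

- (i) $Q(r)\ge1$ whenever more than $K$ entries satisfy $|r_i|\ge1$;
- (ii) $\|h_U\|^2\le(\gamma-1)\|h_{U^c}\|^2$ for all $h\in\operatorname{range}A$ and $|U|\le K$.

Then, for every $\lambda>0$,
$$L_\lambda(r):=\max\big\{\langle\rho_\gamma(r/\lambda)\rangle,\ \gamma\,(2Q(r/\lambda)-1)\big\} \tag{5}$$
is $A$-convex. It equals $\langle\rho_\gamma(r/\lambda)\rangle$ wherever $Q(r/\lambda)\le1/2$. If $Q(r^\circ/\lambda)<1/2$ and (4) holds, then $x^\circ$ is the unique minimizer of $L_\lambda(y-Ax)$.

*Proof.* We may take $\lambda=1$. Where the second term attains the maximum, its convexity gives a lower expansion with zero curvature.

Elsewhere $Q(r)<1$, because $\rho_\gamma\le\gamma/2$. By (i), the set $U:=\{i:|r_i|\ge1\}$ then has at most $K$ elements. The first term has a lower expansion with curvature $\|h_{U^c}\|^2-\|h_U\|^2/(\gamma-1)$, which is nonnegative by (ii). Lemma 1 proves convexity. The coincidence follows from $\rho_\gamma\ge0$.

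Under the last hypotheses, the cost near $x^\circ$ equals $\|(y-Ax)_{S^c}\|^2/2$ plus a constant. By (ii), the rows of $A$ outside $S$ have full column rank. So $x^\circ$ is a strict local minimizer of a convex function. ∎

Under (2), the lemma applies with $Q:=Q_{\sin}(\pi\,\cdot)$, $K:=4k$, and $\gamma:=2$. By (3), the condition $Q(r^\circ/\lambda)<1/2$ then holds whenever $\|e\|\le\frac34\lambda\sqrt\epsilon$.

## III. The Multiscale Loss: Construction, Convexity, and Optimality

Condition (2) compares squares, whereas the LAD margin compares absolute values. To reach the latter, we use a loss that behaves like $|u|$ at the scale of the inliers and bends only at a much larger scale.

The adversary could place the outliers at any one such scale, but cannot crowd many well-separated scales at once. We therefore take a smoothed minimum over scales. A minimum creates concavity of its own, which we keep small by rounding its corner at a logarithmically slow rate. This rounding is in the spirit of Eliashberg's construction of pseudoconvex handles [17].

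### A. Construction

Fix $\alpha\in(0,1]$ and an irrational $\eta\in[\alpha^2/64,\alpha^2/32]$. Put $b:=\epsilon+2\eta$. Irrationality only serves to ensure that $bm$ is not an integer.

*A robust scale.* The function $s\mapsto\langle\phi_s(r)\rangle-bs/2$ is concave on $[0,\infty)$, with derivative $(\langle\min\{1,r^2/s^2\}\rangle-b)/2$. Its unique maximizer $s(r)$ is Huber's concomitant scale [2]. There are two cases.

- If $r$ has fewer than $bm$ nonzero entries, then $s(r)=0$. Put $B(r):=\{i:r_i=0\}$.
- Otherwise, $s(r)>0$ solves $\langle\min\{1,r^2/s^2\}\rangle=b$. Put $B(r):=\{i:|r_i|<s(r)\}$. Since $bm$ is not an integer, $r_{B(r)}\neq0$.

In both cases $|B(r)^c|<bm$. The function $s$ is positively homogeneous.

*The loss at one scale.* Define
$$f_0(u):=\begin{cases}|u|,&|u|\le1,\\ \frac32-\frac12(|u|-2)^2,&1\le|u|\le3,\\ (4-|u|)_+,&|u|\ge3,\end{cases}\qquad f_1(u):=f_0(\min\{|u|,2\}).$$
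For $T>0$, let
$$V_T(r):=T\max\Big\{\langle f_0(r/T)\rangle,\ \langle f_1(r/T)\rangle-\tfrac32\epsilon\Big\}-\eta\max_{0\le s\le T}\Big(\langle\phi_s(r)\rangle-\tfrac{bs}2\Big). \tag{6}$$
The term with $f_0$ discards large residuals. The term with $f_1$ limits how many can be discarded. The last term supplies curvature on $B(r)$.

*The slow corner.* Put $N:=400/\eta^3$ and $\delta:=\exp(-N)$. Define $\chi_0$ by
$$\chi_0(v)=\delta\ \ (v\le\delta),\qquad \chi_0'(v)=\min\{1,N^{-1}\log(v/\delta)\}\ \ (v\ge\delta).$$
Put $w:=1-\chi_0(1)\in[0,1)$ and $\chi(u):=\chi_0(u+w)$. Then $\chi$ is convex and $C^1$, with $0\le\chi'\le1$ and $\chi(u)=u$ for $u\ge1-w$. For $v\ge\delta$ we have $\chi_0(v)\le v$, and the one-sided second derivatives of $\chi_0$ are at most $1/(Nv)$. Consequently,
$$\max\{u,\delta\}\le\chi(u)\le\max\{u,1\}, \tag{7}$$
$$\chi'(u)>0\ \Longrightarrow\ \chi(u)\le u+1, \tag{8}$$
$$\chi(u+\tau)\le\chi(u)+\chi'(u)\tau+\frac{\tau^2}{2N\chi(u)}+o(\tau^2). \tag{9}$$
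Also, $\chi$ is the identity near any $u$ with $\chi(u)>1$.

**Definition 1 (The multiscale loss).** Let $J:=\lceil8N/\delta\rceil$. For $j=1,\dots,J$, put
$$\ell_j:=(2/\delta)^{j-1},\qquad T_j:=N\ell_j,\qquad V_j:=V_{T_j}.$$
Define $G:=M_1$ by the backward recursion
$$M_J:=V_J-\delta\ell_J,\qquad M_j:=V_j-\ell_j\,\chi\Big(\frac{V_j-M_{j+1}}{\ell_j}\Big). \tag{10}$$
With $\zeta:=\delta/(10T_J)$, $p:=2/\zeta$, and $\Gamma:=\{\exp(l\zeta):l\in\mathbb Z\}$, the *multiscale loss* is
$$Q(r):=\sup_{t\in\Gamma}\ t^p\,\big[G(2T_J\,r/t)\big]_+^2. \tag{11}$$

The loss $Q$ is symmetric and depends only on $(m,k,\alpha)$. In particular, it does not use the noise level.

### B. Convexity, stability, and exact rejection

**Theorem 1.** There is a constant $C$, depending only on $\alpha$, such that the following hold for every $A$ with $\Delta_k(A)\ge\alpha$ and all data of the form (1).

**(a) Convexity.** The loss $Q$ is $A$-convex.

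**(b) Stability.** The cost $Q(y-Ax)$ has a minimizer, and every minimizer $\hat x$ satisfies $\|A(\hat x-x_\star)\|\le C\langle|e|\rangle$.

**(c) Exact rejection.** Let $\hat x$ be a minimizer. Consider the indices $i\in S$ with $|y_i-(A\hat x)_i|>C\langle|e|\rangle$. If these $y_i$ are replaced by arbitrary values satisfying the same inequality, then $\hat x$ remains a minimizer.

**(d) Oracle property.** With $\gamma:=1+4/\alpha^2$, the loss $L_\lambda$ in (5) is $A$-convex for every $\lambda>0$. It equals $\langle\rho_\gamma(r/\lambda)\rangle$ whenever $CE_k(r)\le\lambda$. If $C\|e\|\le\lambda$ and (4) holds, then the unique minimizer of $L_\lambda(y-Ax)$ is $x^\circ$.

We first note that the margin extends to slightly larger sets. A set of size at most $bm$ splits into at most $k$ indices and at most $2\eta m$ further indices. By the Cauchy–Schwarz inequality, the latter reduce the margin by at most $2\sqrt{2\eta}\le\alpha/2$. Thus $\Delta_k(A)\ge\alpha$ implies
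$$\langle|h|\rangle_{U^c}-\langle|h|\rangle_U\ge\tfrac\alpha2\|h\|\qquad(h\in\operatorname{range}A,\ |U|\le bm). \tag{12}$$

The proof rests on two lemmas. The first shows that, in every direction of $\operatorname{range}A$, the functions $V_T$ either have substantial curvature or all move the same way.

**Lemma 3 (One scale).**

(a) We have $\frac\eta2\min\{s(r),T\}\le V_T(r)\le2T$. Moreover, $V_T(r)$ depends only on the numbers $\min\{|r_i|,4T\}$.

(b) We have $|V_T(r)-V_T(r')|\le2\|r-r'\|$, and $|V_T(tr)-V_T(r)|\le5T|\log t|$ for $t>0$.

(c) Assume $\Delta_k(A)\ge\alpha$. Fix $r$, and fix $h\in\operatorname{range}A$ with $\|h\|=1$. There are numbers $a_T$, for $T>s(r)$, such that one of the following holds.

- (i) Each $V_T$ with $T>s(r)$ has the lower expansion $(a_T,\kappa-1/T)$, for every $\kappa\ge0$ with $\kappa s(r)\le\eta^2/2$.
- (ii) Each $V_T$ with $T>s(r)$ has the lower expansion $(a_T,-1/T)$. All the $a_T$ have the same sign, and $|a_T|\ge\alpha/8$.

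*Proof.* See Appendix A. ∎

**Lemma 4 (All scales).**

(a) The function $G$ is continuous, $G\le2N$, and $|G(tr)-G(r)|\le5T_J|\log t|$. Moreover, $G(r)$ depends only on the numbers $\min\{|r_i|,4T_J\}$.

(b) If $E_k(r)\le\delta$, then $G(r)\le0$. If $s(r)\ge T_J$, then $G(r)\ge1$.

(c) Assume $\Delta_k(A)\ge\alpha$. If $0<G(r)\le\delta$, then $G^2$ has a lower expansion at $r$ with nonnegative curvature along every $h\in\operatorname{range}A$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Put $C_1:=4T_J/\delta$. By Lemma 4(b), the terms of (11) with $t\ge C_1E_k(r)/2$ vanish. Every term is at most $4N^2t^p$. Hence $Q$ is a locally uniform limit of finite maxima. It is therefore continuous, and the supremum is attained where $Q>0$.

We also have
$$s(r)\le Q(r)^{1/p}\le C_1E_k(r). \tag{13}$$
The upper bound follows from $4N^2\le2^p$. For the lower bound when $s(r)>0$, choose $t\in\Gamma\cap[s(r),2s(r)]$ and apply Lemma 4(b).

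(a) At a zero of $Q$, the pair $(0,0)$ is a lower expansion. Suppose that $Q(r)>0$. Let $t$ attain the supremum, and put $g:=G(2T_Jr/t)>0$.

We claim that $g\le\delta$. Replacing $t$ by $t\exp(\zeta)$ changes the value of $G$ by at most $5T_J\zeta=\delta/2$. It multiplies $t^p$ by $\exp(2)>4$. If $g>\delta$, the new term would thus be strictly larger, a contradiction.

Lemma 4(c) now applies to the maximizing term, and $Q$ inherits its lower expansion. Lemma 1 gives (a).

(b) For any $x$, put $r:=y-Ax$, $h:=A(x_\star-x)$, and $B:=B(r)$. By (12) and the margin condition,
$$\langle|h|\rangle_B\ge\tfrac12\langle|h|\rangle+\tfrac\alpha4\|h\|,\qquad\langle|h|\rangle_S\le\tfrac12\langle|h|\rangle-\tfrac\alpha2\|h\|.$$
On $B\setminus S$ we have $|h_i|\le s(r)+|e_i|$. Together with (13), this gives
$$\tfrac{3\alpha}4\|h\|\le\langle|h|\rangle_{B\setminus S}\le Q(y-Ax)^{1/p}+\langle|e|\rangle.$$
So the cost is coercive. Since $Q(y-Ax_\star)^{1/p}\le C_1\langle|e|\rangle$, part (b) holds with the constant $C_2:=4(C_1+1)/(3\alpha)$.

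(c) On the set $\{r:E_k(r)<\nu\}$, only scales $t<C_1\nu/2$ contribute to (11). By Lemma 4(a), on this set $Q(r)$ depends only on the numbers $\min\{|r_i|,C_1\nu\}$.

The residual $\hat r:=y-A\hat x$ satisfies $\langle|\hat r|\rangle_{S^c}\le(C_2+1)\langle|e|\rangle$, both before and after the replacement. Put $C:=2C_1(C_2+1)$. Choose $\nu>(C_2+1)\langle|e|\rangle$ so that $C_1\nu$ is below the magnitudes of all the old and new residuals at the replaced indices. The old and new costs then agree near $\hat x$. So $\hat x$ is a local minimizer of the new cost, and a global one by (a).

(d) Apply Lemma 2 with $K:=bm$. If more than $bm$ entries satisfy $|r_i|\ge1$, then $s(r)\ge1$, so (i) follows from (13). By (12), $\|h_{U^c}\|\ge\alpha\|h\|/2$ for $|U|\le bm$, which gives (ii). Finally, $CE_k(r)\le\lambda$ implies $Q(r/\lambda)\le2^{-p}<1/2$, and $E_k(r^\circ)\le\|e\|$. ∎

**Remark 1 (Evaluation and constants).** After one sort of the $|r_i|$, each term of (11) costs $O_\alpha(m)$ operations. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest nonzero $|r_i|$. The value $G(2T_Jr/t)$ is constant for $t\le r_{\min}/2$, so only $O_\alpha(1+\log(r_{\max}/r_{\min}))$ terms matter.

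The constants are independent of $m$, $n$, and $k$, but they are very large: the proof gives $C\le\exp\exp(O(\alpha^{-6}))$. Theorem 1 settles what is possible, while Section II gives a version with moderate constants.

### C. Necessity of the LAD margin

**Theorem 2.** Let $\Delta_k(A)\le-\alpha<0$ and $m\ge36/\alpha^2$. Let $L$ be continuous and symmetric, and let $g:\mathbb R^n\to\mathbb R$ be even. Assume that
$$F_y(x):=L(y-Ax)+g(x)$$
is convex for every $y$. Put $R:=\alpha^{5/2}m^{1/4}/25$. Then there are data of the form (1), with $\max_i|e_i|\le1$ and $\|Ax_\star\|>R$, such that
$$F_y(0)\le F_y(x)\quad\text{whenever }\|A(x-x_\star)\|\le R.$$
In particular, if $F_y$ has a minimizer, it has one with error greater than $R$.

*Proof.* See Appendix C. ∎

Theorem 2 covers SORR and all the losses constructed above. It allows $L$ and $g$ to be tuned to $A$. Some structural assumption on the loss is needed, since any estimator $\hat x(y)$ trivially minimizes the convex function $\|A(x-\hat x(y))\|^2$.

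## IV. Example: Gaussian Inputs

Let $Z$ be standard normal, and put $\epsilon_\star:=\Pr(|Z|>\sqrt{2\log2})\approx0.239$.

**Corollary 1 (Sharp threshold).** Fix $\epsilon_0\in(0,1/2)\setminus\{\epsilon_\star\}$ and let $k:=\lfloor\epsilon_0m\rfloor$. Let $A$ have i.i.d. standard normal entries. There are $\alpha,c,C_0>0$, depending only on $\epsilon_0$, such that for $m\ge C_0n$ the following hold with probability at least $1-C_0\exp(-cm)$.

(a) If $\epsilon_0<\epsilon_\star$, all the conclusions of Theorem 1 hold.

(b) If $\epsilon_0>\epsilon_\star$, the conclusion of Theorem 2 holds for every admissible pair $(L,g)$.

*Proof.* It suffices to estimate the margin. This calculation is due to [9], [10], and we recall it.

The function $W(h):=\min_{|U|\le k}(\langle|h|\rangle_{U^c}-\langle|h|\rangle_U)$ is 1-Lipschitz for $\|\cdot\|$. For a fixed Euclidean unit vector $x$, the mean of $W(Ax)$ converges to
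$$w_0:=\sqrt{2/\pi}\,\big(1-2\exp(-z^2/2)\big),\qquad\text{where }\Pr(|Z|>z)=\epsilon_0.$$
The sign of $w_0$ is that of $\epsilon_\star-\epsilon_0$.

By Gaussian concentration [18], $W(Ax)$ deviates from its mean by more than $u$ with probability at most $2\exp(-mu^2/2)$. Also, $\|Ax\|\le3$ for all unit $x$, with probability at least $1-\exp(-m/2)$.

Take $u:=|w_0|/10$ and a $u$-net of the sphere with at most $(3/u)^n$ points. A union bound gives $|W(Ax)-w_0|\le|w_0|/2$ for all unit $x$. Hence $\Delta_k(A)$ has the sign of $w_0$ and magnitude at least $\alpha:=|w_0|/6$. ∎

The same argument verifies (2) for $k\le0.03m$, because the largest $12\%$ of the values of $Z^2$ carry less than half of its mean. At $\epsilon=0.03$, the error constant in Proposition 1 is below $11$. The oracle property then needs only (4) and $\lambda\ge8\|e\|$.

**Remark 2 (Gaussian noise).** Fix $A$ with $\Delta_k(A)\ge\alpha$ and fix $S$. Let $e\sim\mathcal N(0,\sigma^2I)$. Since $\|h_{S^c}\|\ge\alpha\|h\|$ on $\operatorname{range}A$, each entry of $r^\circ-o$ is centered Gaussian with variance at most $\sigma^2(1+\alpha^{-2})$, and
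$$\mathbb E\|A(x^\circ-x_\star)\|^2\le\frac{\sigma^2n}{\alpha^2m}.$$
Take $\lambda:=C'\sigma\sqrt{\log m}$ and suppose that $|o_i|\ge C''\sigma\sqrt{\log m}$ on $S$, for suitable constants depending on $\alpha$. By a union bound, the convex estimator of Theorem 1(d) equals $x^\circ$ with probability at least $1-2/m$.

Its error thus has no term of order $\sigma\epsilon$, unlike the bound for LAD [19]. For outliers of unrestricted size, [19] gives statistical query evidence that no efficient method can remove that term.

## V. Concluding Remarks

Overall convexity is compatible with stability, exact outlier rejection, and the oracle property, and it requires no regularizer. Among methods with a symmetric loss, its price is that the tolerable outlier fraction is that of LAD.

Three questions remain open. The first is the true dependence of $C$ on $\alpha$. The second is whether Theorem 2 persists when its bounded adversarial noise is replaced by random noise. The third is how to treat outliers in the input matrix, which our model excludes.

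## References

[1] M. Yukawa, H. Kaneko, K. Suzuki, and I. Yamada, "Linearly-involved Moreau-enhanced-over-subspace model: Debiased sparse modeling and stable outlier-robust regression," *IEEE Trans. Signal Process.*, vol. 71, 2023; arXiv:2201.03235.

[2] P. J. Huber and E. M. Ronchetti, *Robust Statistics*, 2nd ed. Wiley, 2009.

[3] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[4] D. F. Andrews, "A robust method for multiple linear regression," *Technometrics*, vol. 16, 1974.

[5] P. J. Rousseeuw and V. J. Yohai, "Robust regression by means of S-estimators," in *Robust and Nonlinear Time Series Analysis*. Springer, 1984.

[6] V. J. Yohai, "High breakdown-point and high efficiency robust estimates for regression," *Ann. Statist.*, vol. 15, 1987.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013, ch. 4.

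[8] X. He, J. Jurečková, R. Koenker, and S. Portnoy, "Tail behavior of regression estimators and their breakdown points," *Econometrica*, vol. 58, 1990.

[9] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[10] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[11] P.-L. Loh, "Statistical consistency and asymptotic normality for high-dimensional robust M-estimators," *Ann. Statist.*, vol. 45, 2017.

[12] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.

[13] Y. Yu, Ö. Aslan, and D. Schuurmans, "A polynomial-time form of robust regression," in *Proc. NIPS*, 2012.

[14] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[15] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 2020.

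[16] K. Suzuki and M. Yukawa, "Sparse stable outlier-robust signal recovery under Gaussian noise," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[17] Y. Eliashberg, "Topological characterization of Stein manifolds of dimension > 2," *Internat. J. Math.*, vol. 1, 1990.

[18] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge Univ. Press, 2019, chs. 2 and 6.

[19] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228.

## Appendix A. Proof of Lemma 3

**(a)** The last maximum in (6) is attained at $s':=\min\{s(r),T\}$ and lies in $[0,s'/2]$. The upper bound and the locality statement are immediate from (6).

For the lower bound, it suffices to show that the first term of (6) is at least $\eta s'$. This is clear if $s'=0$. If $s'>0$, then
$$\langle\min\{|r|,s'\}\rangle\ge s'\langle\min\{1,r^2/s'^2\}\rangle\ge bs'.$$
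Let $q$ be the fraction of entries with $|r_i|\ge2T$.

- If $q\ge\epsilon+\eta$, then $T(\langle f_1(r/T)\rangle-3\epsilon/2)\ge3\eta T/2\ge\eta s'$.
- If $q<\epsilon+\eta$, use $Tf_0(u/T)\ge\min\{|u|,s'\}$ for $|u|<2T$. This gives $T\langle f_0(r/T)\rangle\ge(b-q)s'\ge\eta s'$.

**(b)** The functions $f_0$, $f_1$, and $\phi_s$ are 1-Lipschitz. Almost everywhere, $|uf_0'(u)|\le4$, $|uf_1'(u)|\le4$, and $|u\phi_s'(u)|\le s$. Both estimates follow, because maxima preserve Lipschitz bounds.

**(c)** Write $s:=s(r)$, $B:=B(r)$, and $r_\tau:=r+\tau h$, and let $T>s$. We use $\operatorname{sign}0:=0$.

*Step 1: a dual lower bound.* Call $z\in\mathbb R^m$ feasible if all $|z_i|\le1$ and $\langle z^2\rangle\le b$. For a scalar $|z|\le1$ and $t\ge0$, we have $|u|-\phi_t(u)\ge zu-tz^2/2$. Hence every feasible $z$ satisfies
$$-\max_{0\le t\le T}\big(\langle\phi_t(r_\tau)\rangle-bt/2\big)\ge\langle zr_\tau\rangle-\langle|r_\tau|\rangle. \tag{A.1}$$
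Define $z^0_i:=\operatorname{sign}r_i$ off $B$. On $B$, put $z^0_i:=r_i/s$ if $s>0$, and $z_i^0:=0$ if $s=0$. Then $z^0$ is feasible and gives equality in (A.1) at $\tau=0$.

Suppose first that $s>0$. Let $D:=\min_{\xi\in\mathbb R}\|h_B-\xi r_B\|$. Keep $z=z^0$ off $B$, and take
$$z_B:=\frac{\|r_B\|}{s}\,\frac{(r_\tau)_B}{\|(r_\tau)_B\|}.$$
This vector is feasible for small $\tau$, since $|z_i^0|<1$ on $B$. Expanding $\|(r_\tau)_B\|$ gives
$$\langle zr_\tau\rangle=\langle z^0r_\tau\rangle+\frac{D^2\tau^2}{2s}+O(|\tau|^3). \tag{A.2}$$

Suppose next that $s=0$. Since $|B^c|<bm$, the vector $z:=z^0+c\operatorname{sign}(\tau h_B)$ is feasible for a small fixed $c>0$. It gives
$$\langle zr_\tau\rangle=\langle z^0r_\tau\rangle+c|\tau|\langle|h|\rangle_B. \tag{A.3}$$
By (12), $\langle|h|\rangle_B>0$. So the last term dominates every multiple of $\tau^2$ near zero.

*Step 2: the expansion.* Let $f\in\{f_0,f_1\}$ be a branch attaining the first maximum in (6) at $r$. At its kinks, set $f':=0$. At every $u$, the function $Tf(u/T)-\eta|u|$ has the lower expansion
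$$\big(f'(u/T)-\eta\operatorname{sign}u,\ -1/T\big).$$
Indeed, $f''\ge-1$ on the smooth pieces, and the kinks at $0$ and $\pm4T$ are convex.

Combining this with Step 1, $V_T$ has a lower expansion with slope
$$a_T:=\langle g^Th\rangle,\qquad g^T:=f'(r/T)-\eta\operatorname{sign}r+\eta z^0,$$
where the superscript $T$ is an index. Its curvature is $\eta D^2/s-1/T$ if $s>0$, and can be taken arbitrarily large if $s=0$. Thus alternative (i) holds if $s=0$. It also holds if $D\ge\alpha/8$, because then $\eta D^2\ge\eta^2/2$.

*Step 3: the remaining directions.* Let $s>0$ and $D<\alpha/8$. Write $h_B=\xi r_B+v$ with $\|v\|=D$. Replacing $h$ by $-h$ if necessary, assume $\xi\ge0$. Then
$$\operatorname{sign}(r_i)h_i\ge|h_i|-2|v_i|\qquad(i\in B).$$
On $B$ we have $|r_i|<T$, so $|g_i^T-\operatorname{sign}r_i|\le\eta$. Off $B$ we have $|g_i^T|=|f'(r_i/T)|\le1$. Therefore (12) gives, for every $T>s$,
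$$a_T\ge\langle|h|\rangle_B-\langle|h|\rangle_{B^c}-2D-\eta\ge\frac\alpha2-\frac\alpha4-\eta\ge\frac\alpha8.$$
This is alternative (ii). ∎

## Appendix B. Proof of Lemma 4

**(a)** The map $(V_j,M_{j+1})\mapsto M_j$ has the partial derivatives $1-\chi'$ and $\chi'$. They are nonnegative and sum to one. Hence every $M_j$ inherits both estimates of Lemma 3(b). By (7) and induction,
$$\min_j(V_j-\ell_j)\le G\le\min_j(V_j-\delta\ell_j). \tag{B.1}$$
In particular, $G\le V_1\le2N$. Locality follows from Lemma 3(a).

**(b)** We have $f_0(u)\le|u|$, with $f_0(u)=0$ for $|u|\ge4$. Since $T_{j+1}\ge2T_j$, it follows that $\sum_jf_0(u/T_j)\le8$ for every $u$. So for each $r$ there is an index $j$ with
$$T_j\langle f_0(r/T_j)\rangle\le8T_j/J\le\delta\ell_j.$$
If $E_k(r)\le\delta$, then $f_1(u)\le\min\{|u|,3/2\}$ also gives
$$T_j\big(\langle f_1(r/T_j)\rangle-3\epsilon/2\big)\le E_k(r)\le\delta\ell_j.$$
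Thus $V_j\le\delta\ell_j$, and $G\le0$ by (B.1).

If $s(r)\ge T_J$, then Lemma 3(a) gives $V_j\ge\eta N\ell_j/2\ge2\ell_j$ for every $j$. Hence $G\ge1$ by (B.1).

**(c)** We may take $\|h\|=1$. All quantities are evaluated at $r$.

*Step 1: active scales.* For $j<J$, put
$$u_j:=(V_j-M_{j+1})/\ell_j,\qquad\theta_j:=\ell_j\chi(u_j),\qquad\beta_j:=\chi'(u_j).$$
Put $\theta_J:=\delta\ell_J$ and $\beta_J:=0$. Then $V_j=M_j+\theta_j$ and $\theta_j\ge\delta\ell_j$ for all $j$. Define
$$\omega_j:=\prod_{l<j}\beta_l,\qquad\pi_j:=\omega_j(1-\beta_j).$$
The weights $\pi_j$ are nonnegative and sum to one.

Call $j$ *active* if $\omega_j>0$ and $\theta_j\le\ell_j$. If $\theta_j>\ell_j$, then $\chi$ is the identity near $u_j$. In that case $\beta_j=1$, and $M_j=M_{j+1}$ near $r$. Hence $\pi_j>0$ only for active $j$, and at least one index is active.

Let $j$ be active. Then $\beta_l>0$ for all $l<j$, so (8) gives $M_{l+1}\le M_l+\ell_l$. Since $G\le\delta$ and $\sum_{l<j}\ell_l\le\delta\ell_j$, we obtain $M_j\le2\delta\ell_j$. Therefore
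$$V_j\le3\theta_j\le3T_j/N<\eta T_j/2.$$
Lemma 3(a) now implies
$$s(r)<T_j,\qquad s(r)\le6\theta_j/\eta\qquad(j\text{ active}). \tag{B.2}$$

Let $j_0$ be the smallest active index, and put $\theta:=\theta_{j_0}\ge\delta$. For $j>j_0$ we have $\theta_j\ge\delta\ell_j\ge2^{j-j_0}\ell_{j_0}\ge2^{j-j_0}\theta$. Consequently,
$$\sum_{j\text{ active}}\frac1{\theta_j}\le\frac2\theta,\qquad\frac1{T_j}\le\frac1{N\theta}\quad(j\text{ active}). \tag{B.3}$$

*Step 2: the concavity of the smoothed minimum.* Write $\mathrm dF:=F(r+\tau h)-F(r)$. By the proof of (a), $|\mathrm dV_j-\mathrm dM_{j+1}|\le4|\tau|$. Thus (9) gives, for $j<J$,
$$\mathrm dM_j\ge(1-\beta_j)\,\mathrm dV_j+\beta_j\,\mathrm dM_{j+1}-\frac{8\tau^2}{N\theta_j}+o(\tau^2).$$
The negative term can be omitted when $\theta_j>\ell_j$. Also $\mathrm dM_J=\mathrm dV_J$. Multiply by $\omega_j\le1$, sum over $j$, and use (B.3). This yields
$$\mathrm dG\ge\sum_{j\text{ active}}\pi_j\,\mathrm dV_j-\frac{16\tau^2}{N\theta}+o(\tau^2). \tag{B.4}$$

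*Step 3: compensation.* By (B.2), Lemma 3(c) applies at every active scale. Put $a:=\sum_{j\text{ active}}\pi_ja_{T_j}$.

In alternative (i), take $\kappa:=\eta^3/(12\theta)$, which is allowed by (B.2). By (B.3) and (B.4), $G$ has a lower expansion with curvature
$$\frac{\eta^3}{12\theta}-\frac{33}{N\theta}\ge0.$$
Since $G(r)>0$, the function $G^2$ also has a lower expansion with nonnegative curvature.

In alternative (ii), $|a|\ge\alpha/8$, and $G$ has the lower expansion $(a,-33/(N\theta))$. Since $0<G\le\delta\le\theta$, squaring gives a lower expansion of $G^2$ with curvature
$$2a^2-\frac{66\,G}{N\theta}\ge\frac{\alpha^2}{32}-\frac{66}N\ge0.\qquad∎$$

## Appendix C. Proof of Theorem 2

In this proof, $\operatorname{sign}0:=1$. The idea is to use the noise to create ties among the observations. A symmetric loss weights tied observations equally, so the outliers can cancel the inliers level by level.

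Choose $h=Ax_\star$ with $\|h\|=1$, and $S$ with $|S|\le k$, such that
$$\langle|h|\rangle_S\ge\langle|h|\rangle_{S^c}+\alpha.$$
We may assume that $S$ indexes the largest $|h_i|$. The Cauchy–Schwarz inequality gives $|S|\ge\alpha^2m$. Hence $|h_i|\le1/\alpha$ off $S$.

Put $P:=\lfloor\alpha\sqrt m/6\rfloor\ge\alpha\sqrt m/12$ and $d:=1/(\alpha P)$. Partition $S^c$ into possibly empty sets $I_1,\dots,I_P$, with $(j-1)d\le|h_i|\le jd$ on $I_j$. Let $w_j:=|I_j|/m+1/P$, so that $\sum_jw_j\le2$.

*Step 1: distributing the outliers.* We claim that there are disjoint sets $S_j\subset S$ with
$$\langle|h|\rangle_{S_j}-\langle|h|\rangle_{I_j}\ge\alpha w_j/4,\qquad|I_j\cup S_j|\le3w_jm. \tag{C.1}$$
Assign each $i\in S$, independently, to $S_j$ with probability
$$p_j:=\frac{\langle|h|\rangle_{I_j}+\alpha w_j/2}{\langle|h|\rangle_S}.$$
These probabilities sum to at most one, and $i$ is left unassigned with the remaining probability.

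We have $\mathbb E\langle|h|\rangle_{S_j}=\langle|h|\rangle_{I_j}+\alpha w_j/2$. The average of $|h_i|$ over $S$ is at least $\alpha$, and at least every $|h_i|$ off $S$. Therefore
$$\mathbb E|S_j|/m\le|I_j|/m+w_j/2\le3w_j/2.$$
Both $\langle|h|\rangle_{S_j}$ and $|S_j|/m$ have variance at most $p_j/m$. So all $2P$ variances sum to at most $2/m$. For some assignment, every deviation from the mean is thus at most
$$\sqrt{2/m}\le\alpha/(4P)\le\alpha w_j/4.$$
This assignment satisfies (C.1).

*Step 2: the data.* For a sign pattern $\varsigma\in\{\pm1\}^P$, define
$$y_i:=\begin{cases}jd\operatorname{sign}h_i,&i\in I_j,\\-\varsigma_j\,jd\operatorname{sign}h_i,&i\in S_j,\\0,&\text{otherwise}.\end{cases}$$
These data have the form (1), with outliers on $S$ and $\max_i|e_i|\le d$. The vector $|y|$ does not depend on $\varsigma$.

*Step 3: smooth losses.* Suppose that $L$ is smooth. By symmetry, there are numbers $\psi_j$, independent of $\varsigma$, such that
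$$m\,\partial_iL(y)=\psi_j\operatorname{sign}y_i\qquad(i\in I_j\cup S_j).$$
Also $\partial_iL(y)=0$ where $y_i=0$. Choose $\varsigma_j:=\operatorname{sign}\psi_j$.

Put $R_0:=\alpha/(7\sqrt P)<1$, and let $\|Ax-h\|\le R_0$. Since $w_j\ge1/P$, (C.1) gives
$$\langle|Ax-h|\rangle_{I_j\cup S_j}\le\sqrt{3w_j}\,R_0\le\alpha w_j/4.$$
Using (C.1) once more,
$$\nabla L(y)^\top Ax\le\sum_j|\psi_j|\Big(\langle|h|\rangle_{I_j}-\langle|h|\rangle_{S_j}+\langle|Ax-h|\rangle_{I_j\cup S_j}\Big)\le0.$$
Convexity of $F_y$ and evenness of $g$ now give
$$F_y(x)-F_y(0)\ge\lim_{\tau\downarrow0}\frac{F_y(\tau x)-F_y(-\tau x)}{2\tau}=-\nabla L(y)^\top Ax\ge0. \tag{C.2}$$

*Step 4: general losses and rescaling.* For continuous $L$, convolve it with smooth radial probability kernels whose supports shrink to the origin. This preserves symmetry. It also preserves convexity of every $F_y$, because the new cost is an average of costs $F_{y'}$. Along a subsequence, the sign pattern chosen in Step 3 is constant. Passing to the limit gives $F_y(x)\ge F_y(0)$ for all $x$ with $\|Ax-h\|\le R_0$.

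Finally, apply this conclusion to $L(\cdot/d)$ and $g(\cdot/d)$, which satisfy the same hypotheses, and rescale the data by $1/d$. The noise is then bounded by one, and the radius becomes
$$R_0/d=\alpha^2\sqrt P/7\ge\alpha^{5/2}m^{1/4}/25=R.$$
The rescaled signal satisfies $\|Ax_\star\|=1/d>R$. ∎
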